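# Zeros in Nonnegative Data: Generic NMF Is Unique for Almost Every Pattern of r + 1 Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard conditions for uniqueness of a nonnegative matrix factorization (NMF) with $r$ components require either a separable factor or two sufficiently scattered factors. We show that a few zeros in the data can replace both requirements. Suppose that the data has $N$ prescribed zeros in distinct rows and columns, and that the factors have only the zeros needed to produce them. For $r\ge3$ and $N\le r$, no arrangement of the zeros in the factors makes the NMF unique for almost all values of the other entries. For $N\ge r+1$ some arrangement does, and so do all but a fraction $O(r^{-6})$ of the arrangements. For arbitrary supports, we give a deterministic criterion that contains the theorem of Laurberg et al. and that of Huang, Sidiropoulos and Swami. Under each of our uniqueness conditions, the estimation error is at most linear in small additive noise.

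## 1. Introduction

Spectra, images and word counts are often modelled as sums of a few nonnegative parts [2]. An NMF of a matrix $R\in\mathbb R_+^{n\times m}$ is a representation

$$R=WH,\qquad W\in\mathbb R_+^{n\times r},\quad H\in\mathbb R_+^{r\times m}.$$

If the parts are to be interpreted, $R$ should determine them up to order and scale.

Donoho and Stodden [3] gave an early condition for this. It assumes *separability*: one factor, say $H$, has an *anchor* for each component, that is, a column in which only that component is active. Laurberg et al. [1, Theorem 5] kept separability and weakened the assumption on $W$ to being *strongly boundary close*. Their theorem uses only zeros and linear independence, so the sizes of the entries do not matter. It needs $r$ anchors and at least $r(r-1)/2$ zeros in $R$. A related condition of Gillis [4] needs $r(r-1)$ zeros in $R$.

The best known condition without anchors is that of Huang, Sidiropoulos and Swami [5], who assume that both factors are *sufficiently scattered*. This restricts the sizes of the entries, and it needs $r-1$ zeros in each column of $W$ and each row of $H$ [6, Theorem 4.28]. One scattered factor is enough if a determinant criterion selects among the NMFs [7], but that is a different notion of uniqueness. The partial uniqueness theorems of Gillis and Rajkó [8] start from an anchor, and the tensor criterion of Wang and Yuan [9] reduces for matrices to separability of both factors.

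Krone and Kubjas [10] studied local uniqueness through rigidity theory. They showed that an infinitesimally rigid pair of factors has at least $r^2-r+1$ zeros, and they named sufficient conditions for global uniqueness as the next step.

We give such conditions. Suppose that $R_{tt}=0$ for $t=1,\dots,N$. Then for each $t\le N$ and each $j$, one of $W_{tj}$ and $H_{jt}$ vanishes. A *pattern* is one of the $2^{Nr}$ ways to choose which, with all remaining entries positive. Our main result (Theorems 4 and 6) is the following, for $r\ge3$ and $n,m>N$.

- If $N\le r$, every pattern has a set of factors of positive measure whose NMF is not unique.
- If $N\ge r+1$, there is a pattern for which almost all factors give a unique NMF. This holds for all but a fraction $O(r^{-6})$ of the patterns.

Thus the quadratic number of zeros of $R$ in [1] drops to $r+1$, no anchor is needed, and the sizes of the entries remain unrestricted. The price is an exceptional set of measure zero. The factors have $r^2+r$ zeros in total, against at least $\frac32(r^2-r)$ in [1] and $2(r^2-r)$ in [5]. They are infinitesimally rigid, so they meet the lower bound of [10] to leading order.

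Section 2 fixes notation. Section 3 gives a deterministic criterion that contains the theorems of [1] and [5]. Section 4 gives a necessary and a sufficient condition on patterns, and Section 5 finds the least number of zeros. Noise is treated in Section 6 and random patterns in Section 7. Sections 8 and 9 discuss and summarize the results, and two technical proofs are in the Appendix.

## 2. Fundamentals

We write $[r]=\{1,\dots,r\}$, $e_j$ for a unit vector, $w_s^T$ for row $s$ of $W$, and $h_t$ for column $t$ of $H$. The field generated by the entries of $X$ is $\mathbb Q(X)$, and $\operatorname{trdeg}$ is the transcendence degree over $\mathbb Q$. All NMFs of $WH$ have inner dimension $r$. A pair $(W,H)$ has *full rank* if both matrices have rank $r$.

**Definition 1.** Two NMFs are *equivalent* if they differ by a permutation and a positive scaling of the components. A nonnegative pair is *unique* if every NMF of its product is equivalent to it.

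**Definition 2.** A nonnegative pair is *generic* if its nonzero entries are algebraically independent over $\mathbb Q$.

Among the pairs with given supports, those that are not generic have Lebesgue measure zero. The next lemma collects standard facts [1, 10].

**Lemma 1.** *Let $(W,H)$ be a nonnegative pair of full rank.*

*(a) Every NMF of $WH$ has the form $(WA,A^{-1}H)$.*

*(b) The solutions of $XH+WY=0$ are the pairs $(X,Y)=(WD,-DH)$.*

*(c) If the pair is unique, it stays unique when nonnegative rows are appended to $W$ and nonnegative columns to $H$.*

*Proof.* (a) The left factor of any NMF has the column space of $WH$. (b) Multiplying by a right inverse of $H$ gives $X=WD$, and then $W(DH+Y)=0$. (c) A matrix $A$ that gives an NMF for the larger pair gives one for the smaller pair. □

## 3. Dual Space and Certificates

Let $(W,H)$ be a nonnegative pair of full rank, with dual cones

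$$\mathcal U=\{a: Wa\ge0\},\qquad \mathcal V=\{b: H^Tb\ge0\}.$$

For an NMF $(WA,A^{-1}H)$, let $a_c$ be column $c$ of $A$ and $b_c^T$ row $c$ of $A^{-1}$. Then

$$a_c\in\mathcal U,\qquad b_c\in\mathcal V,\qquad a_c^Tb_c=1,\qquad \sum_c a_cb_c^T=I. \tag{1}$$

**Definition 3.** A *certificate* is an $r\times r$ matrix $M$ of trace zero with $a^TMb\ge0$ on $\mathcal U\times\mathcal V$. A *contact* of $M$ is a point $(a,b)\in\mathcal U\times\mathcal V$ with $a^Tb=1$ and $a^TMb=0$.

The zeros of $R$ always supply the certificate $M_0=\sum_{R_{st}=0}w_sh_t^T$. Its contacts satisfy

$$(w_s^Ta)(h_t^Tb)=0\quad\text{whenever }R_{st}=0. \tag{2}$$

**Definition 4.** The pair is *certified* if $r=1$, or if there are a certificate and a partition of $[r]$ into at least two parts such that:

1. in every contact $(a,b)$, the vector $b$ is supported in a single part;
2. for each part, the corresponding columns of $W$ and rows of $H$ form a certified pair.

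This combines the trace argument of [5] with the elimination of components in [1].

**Theorem 1.** *A certified pair of full rank is unique.*

*Proof.* By (1), the nonnegative numbers $a_c^TMb_c$ sum to $\operatorname{tr}M=0$. So each $(a_c,b_c)$ is a contact, and each row of $A^{-1}$ is supported in one part. Since $A^{-1}$ is invertible, it is block diagonal after its rows are reordered. Each block gives an NMF for the pair belonging to its part, and by induction it is a scaled permutation. □

**Corollary 1.** *A nonnegative pair of full rank is certified, and hence unique, in each of the following cases.*

*(a) (The hypothesis of [1, Theorem 5].) $H$ is separable. For all $i\ne j$, some row of $W$ has $W_{si}>0=W_{sj}$. In some numbering of the components, for each $k<r$ the rows with $W_{sk}=0$ have rank $r-k$ in the last $r-k$ coordinates.*

*(b) (The hypothesis of [5].) Every $x\in\mathcal U\cup\mathcal V$ satisfies $\mathbf 1^Tx\ge\|x\|_2$, with equality only for multiples of unit vectors.*

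*(c) The pair is generic and has the following property for all $\mathcal I,\mathcal J\subseteq[r]$ with $\mathcal I\cap\mathcal J\neq\emptyset$ and $|\mathcal I\cup\mathcal J|\ge2$. Restrict $R$ to the rows $s$ with $w_s$ nonzero on $\mathcal I$ and the columns $t$ with $h_t$ nonzero on $\mathcal J$. Then this submatrix has $|\mathcal I|+|\mathcal J|-1$ zeros in distinct rows and columns.*

*Proof.* (a) Take a contact of $M_0$ with $b_1\ne0$. By (2) for the first anchor, $a$ is orthogonal to all rows with $W_{s1}=0$, so $a$ is a nonzero multiple of $e_1$. For $j\ne1$, apply (2) to the $j$th anchor and a row with $W_{s1}>0=W_{sj}$. This gives $b_j=0$. So component 1 splits off, and the remaining components again satisfy (a).

(b) For $M=\mathbf 1\mathbf 1^T-I$ we have $a^TMb\ge\|a\|_2\|b\|_2-a^Tb\ge0$. At a contact, $\mathbf 1^Tb=\|b\|_2$, so the partition into singletons works.

(c) Let a contact $(a,b)$ of $M_0$ have supports $\mathcal I,\mathcal J$. These meet because $a^Tb=1$. The ratios of the nonzero entries of $a$ generate a field of transcendence degree at most $|\mathcal I|-1$. If a row of $W$ is nonzero on $\mathcal I$ and orthogonal to $a$, one of its nonzero entries is determined over this field by the others. By genericity there are at most $|\mathcal I|-1$ such rows. Likewise, at most $|\mathcal J|-1$ columns of $H$ are nonzero on $\mathcal J$ and orthogonal to $b$. By (2), these rows and columns cover all zeros of the submatrix. The hypothesis therefore forces $|\mathcal I\cup\mathcal J|=1$, and the partition into singletons works. □

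Part (c) is analogous to the complement property in real phase retrieval [11].

**Example 1.** Let $r=4$. For each two-element set $\mathcal S\subset[4]$, let $W$ have two independent rows with support $\mathcal S$, and let $H$ have two independent columns with support $\mathcal S$. By (2), at each contact of $M_0$ either $a$ vanishes on $\mathcal S$ or $b$ vanishes outside $\mathcal S$. Hence $a_ib_j=0$ for all $i\ne j$, and the pair is certified. There is no anchor, and nothing is assumed about the sizes of the entries.

Corollary 1(c) needs at least $2r-1$ zeros. To reach $r+1$, we must treat the $r$ terms in (1) together.

## 4. Pattern Conditions

From now on $r\ge2$.

**Definition 5.** A *pattern* is a matrix $Z\in\{0,1\}^{N\times r}$. A real pair $(W,H)$ with $n,m\ge N$ *fits* $Z$ if, for $t\le N$,

$$W_{tj}=0\ \text{ when }Z_{tj}=1,\qquad H_{jt}=0\ \text{ when }Z_{tj}=0.$$

It *has pattern* $Z$ if, in addition, all its other entries are positive. Its *leading pair* consists of the first $N$ rows of $W$ and the first $N$ columns of $H$.

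Every NMF of a matrix with $R_{11}=\dots=R_{NN}=0$ fits some pattern. The pair $(WD,-DH)$ fits $Z$ exactly when

$$w_t^TDe_j=0\quad\text{whenever }Z_{tj}=1, \tag{3}$$

$$e_i^TDh_t=0\quad\text{whenever }Z_{ti}=0. \tag{4}$$

If $(W,H)$ fits $Z$, every diagonal $D$ is a solution.

**Definition 6.** $Z$ is *rigid* if, for some real pair that fits $Z$, all solutions of (3) and (4) are diagonal.

Rigidity is the nonvanishing of a minor. It therefore passes to every generic pair with pattern $Z$, and it is preserved when rows are added to $Z$.

**Lemma 2.** *Let $Z$ be rigid.*

*(a) For all $i\ne j$, some row has $Z_{ti}=0$ and $Z_{tj}=1$.*

*(b) For a generic pair with pattern $Z$, the leading pair has full rank. In particular, $N\ge r$.*

*Proof.* (a) Otherwise $D=e_ie_j^T$ is a solution.

(b) Let $\mathcal J\subseteq[r]$ have $q\ge2$ elements. Consider matrices $D$ with zero diagonal that are supported in $\mathcal J\times\mathcal J$. They have $q(q-1)$ free entries. A row of $Z$ that is constant on $\mathcal J$ imposes no condition on them. Any other row imposes $q$ equations, which are related by

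$$\sum_jH_{jt}\,(w_t^TDe_j)=w_t^TDh_t=\sum_iW_{ti}\,(e_i^TDh_t). \tag{5}$$

(This relation also appears in [10, Corollary 3.6].) Each row thus imposes at most $q-1$ independent conditions, so at least $q$ rows are nonconstant on $\mathcal J$. Together with (a), this is Hall's condition for the supports of both leading factors. Each of them therefore has an $r\times r$ minor that is a nonzero polynomial. □

Call an NMF *normalized* if the first nonzero entry in each column of its left factor is 1. The next lemma rests on one observation: a competing NMF must produce the same zeros of $R$, so it has no more parameters than the true one.

**Lemma 3.** *Let $(W,H)$ be generic with a rigid pattern and $n=m=N$. Let $(W',H')=(WA,A^{-1}H)$ be a normalized NMF of $R=WH$.*

*(a) For all $t,j$, exactly one of $W'_{tj}$ and $H'_{jt}$ is nonzero. Apart from the $r$ normalizing ones, these entries are algebraically independent.*

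*(b) The entries of $A$ are algebraic over $\mathbb Q(W,H)$.*

*(c) $R$ has finitely many normalized NMFs.*

*Proof.* The pairs that fit the pattern form a space of dimension $Nr$. By Lemmas 1(b) and 2(b) and rigidity, the differential of the product map on this space has an $r$-dimensional kernel at $(W,H)$. The Jacobian criterion for algebraic independence gives $\operatorname{trdeg}\mathbb Q(R)=Nr-r$.

Since $R_{tt}=0$, all products $W'_{tj}H'_{jt}$ vanish. So $(W',H')$ has at most $Nr$ nonzero entries, and $r$ of them are normalized to 1. The field $\mathbb Q(W',H')$ thus has at most $Nr-r$ generators, and it contains $\mathbb Q(R)$. This proves (a), and it shows that $\mathbb Q(W',H')$ is algebraic over $\mathbb Q(R)$. Now (b) follows from $A=(W^TW)^{-1}W^TW'$. Finally, the normalized NMFs form a countable semialgebraic set, and such a set is finite. □

Rigidity is necessary for generic uniqueness, and it characterizes generic finiteness. The proof of necessity follows Asimow and Roth [12].

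**Theorem 2.** *Let $(W,H)$ be generic with pattern $Z$ and $n,m>N$. Then $WH$ has finitely many inequivalent NMFs if and only if $Z$ is rigid.*

*Proof.* If $Z$ is rigid, the pair has full rank, and each matrix $A$ that gives an NMF also gives one for the leading pair. Lemma 3(c) applies.

Suppose that $Z$ is not rigid. If $Wa=0$ for some $a\ne0$, add small multiples of $a$ to the last column of $H$, which is positive. As $W$ has no zero column, each equivalence class contains only finitely many of these NMFs. The case $\operatorname{rank}H<r$ is symmetric.

If the pair has full rank, the differential of the product map on the pairs with pattern $Z$ has a kernel of dimension greater than $r$. Its rank is maximal at a generic point, and hence constant nearby. So the fibre over $WH$ contains a manifold of dimension greater than $r$, whereas an equivalence class has dimension $r$. □

A slightly stronger condition is sufficient for uniqueness.

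**Definition 7.** $Z$ is *strongly rigid* if for all $i\ne j$ it has a row $t$, with $Z_{ti}=0$ and $Z_{tj}=1$, whose deletion leaves a rigid pattern.

By Lemma 2(a), a pattern is strongly rigid if it stays rigid after the deletion of any one row.

**Theorem 3.** *A generic pair with a strongly rigid pattern is unique.*

*Proof.* By Lemmas 2(b) and 1(c) we may take $n=m=N$. Let $(WA,A^{-1}H)$ be an NMF. Fix $i\ne j$ and choose $t$ as in Definition 7.

Deleting $w_t$ and $h_t$ leaves a generic pair $(W^\circ,H^\circ)$ with a rigid pattern. Scale the columns of $A$ so that $W^\circ A$ is normalized. By Lemma 3(b), $A$ is algebraic over $K=\mathbb Q(W^\circ,H^\circ)$. The nonzero entries of $w_t$ and $h_t$ are therefore algebraically independent over $K(A)$.

Since $R_{tt}=0$, for each $c$ we have $w_t^Ta_c=0$ or $h_t^Tb_c=0$. By independence, $a_c$ vanishes on the support of $w_t$, or $b_c$ vanishes on the support of $h_t$. In particular $(a_c)_i(b_c)_j=0$. This conclusion does not depend on the scaling, and it holds for all $i\neq j$. So each $a_c$ is a multiple of a unit vector, and the multiple is positive because $Wa_c\ge0$. □

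Redundancy is known to give global uniqueness in other settings, such as frameworks [13] and secant varieties [14]. In NMF the competitor may have a different pattern, and Lemma 3 handles all such patterns at once.

## 5. Uniqueness of R from r + 1 Zeros

We begin with a pattern that is available for every $r\ge3$.

**Example 2.** The *path pattern* has $N=r+1$, and $Z_{tj}=0$ exactly when $t\in\{j,j+1\}$. The leading part of $W$ is then bidiagonal. Suppose that column $j$ of $D$ has its first nonzero entry at $p$ and its last at $q$. Then $WDe_j$ is nonzero at $p$ and at $q+1$, so (3) forces $p=q=j$. The pattern is therefore rigid.

**Lemma 4.** *For $r\ge3$, every generic pair with the path pattern is unique.*

The proof is in the Appendix.

**Theorem 4.** *Let $r\ge3$ and $n,m>N$.*

*(a) If $N\le r$, then for every pattern the pairs that are not unique have positive measure among the pairs with that pattern.*

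*(b) If $N\ge r+1$, there is a rigid pattern for which every generic pair is unique.*

*Proof.* (a) If $Z$ is not rigid, use Theorem 2. If it is rigid, Lemma 2(b) shows that $N=r$ and that the leading factors $W_0,H_0$ are generically invertible.

Consider the pairs in which $W_0,H_0$ are invertible, the other rows of $W$ are strictly positive combinations of the rows of $W_0$, and the other columns of $H$ are strictly positive combinations of the columns of $H_0$. They form a nonempty open set of pairs with pattern $Z$. On this set, both $A=W_0^{-1}$ and $A=H_0$ give NMFs. Together, $W_0$ and $H_0$ have $r^2>2r$ nonzero entries, so one of them is not a scaled permutation.

(b) Append arbitrary rows to the path pattern, and use Lemmas 4 and 1(c). □

When $N=r+1$, column $j$ of $W$ and row $j$ of $H$ have $r+1$ zeros in total. The hypotheses of [1, Theorem 5] and of [5] both require $2(r-1)$ such zeros for at least one $j$. For $r\ge4$, neither applies to any of these pairs, however they are rescaled.

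## 6. Perturbation Analysis

For a unique NMF, the estimation error tends to zero with the noise [1, Theorem 6]. Under our conditions it does so at a linear rate.

**Theorem 5.** *Let $(W,H)$ be a certified pair of full rank, or a unique generic pair with a rigid pattern, and let $R=WH$. There are $C,\delta>0$, depending on the pair, with the following property. If $\|V-R\|_F<\delta$ and a nonnegative pair $(W',H')$ satisfies $\|V-W'H'\|_F\le\|V-R\|_F$, then after a permutation and scaling of its components,*

$$\|W'-W\|_F+\|H'-H\|_F\le C\,\|V-R\|_F .$$

*Proof.* Following [10], call $D$ a *motion* if $WD\ge0$ at the zeros of $W$ and $DH\le0$ at the zeros of $H$. We first show that every motion is diagonal, which is infinitesimal rigidity.

For a rigid pattern, the terms on the left of (5) are nonnegative and those on the right are nonpositive. So they all vanish, (3) and (4) hold, and $D$ is diagonal.

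For a certified pair and small $\varepsilon>0$, the vectors $a_c=(I+\varepsilon D)e_c$ and $b_c=(I-\varepsilon D^T)e_c$ lie in $\mathcal U$ and $\mathcal V$. Moreover,

$$\sum_c\left(a_c^TMe_c+e_c^TMb_c\right)=2\operatorname{tr}M=0 .$$

All terms are nonnegative, so $(e_c,b_c)$ is a contact up to scale. Hence $D$ is block diagonal for the partition. Its blocks are motions of the smaller pairs, and they are diagonal by induction.

Now scale the columns of $W$ to sum to 1, and suppose that the theorem fails. Then there are nonnegative pairs $(W^k,H^k)$ with $\eta_k=\|W^kH^k-R\|_F\to0$ whose equivalence classes lie at distance greater than $k\eta_k$ from $(W,H)$.

For large $k$ these pairs have full rank. Scale the columns of $W^k$ to sum to 1, which makes the sequence bounded. By uniqueness, after permuting components, a subsequence converges to $(W,H)$. Along a further subsequence, the differences $(W^k-W,H^k-H)$, divided by their norms, converge to some $(X,Y)\neq0$.

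The limit satisfies $XH+WY=0$ and $\mathbf 1^TX=0$, and it is nonnegative at the zeros of $(W,H)$. By Lemma 1(b), it equals $(WD,-DH)$ for a motion $D$. So $D$ is diagonal, and $\mathbf 1^TX=0$ gives $D=0$, a contradiction. □

## 7. Probability and Uniqueness

The bound $r+1$ is attained by almost every pattern. The main step is the following lemma, proved in the Appendix. By (5), a square pattern imposes at most $r^2-r$ independent equations on the $r^2-r$ off-diagonal entries of $D$, so no equation can be spared.

**Lemma 5.** *A uniformly random pattern in $\{0,1\}^{r\times r}$ is rigid with probability $1-O(r^{-7})$.*

**Theorem 6.** *There is an absolute constant $C_0$ such that the following holds for $r\ge3$ and $n,m\ge N\ge r+1$. For all but a fraction $C_0r^{-6}$ of the patterns in $\{0,1\}^{N\times r}$, every generic pair with that pattern is unique and satisfies the conclusion of Theorem 5.*

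*Proof.* Choose the pattern uniformly, and consider its first $r+1$ rows. By Lemma 5, with probability $1-O(r^{-6})$ any $r$ of them form a rigid pattern. These $r+1$ rows then form a strongly rigid pattern, and the whole pattern is rigid. Apply Theorem 3, Lemma 1(c) and Theorem 5. □

**Example 3.** Draw all entries of $W$ and $H$ independently and uniformly from $[1,1.01]$. For each $t\le r+1$ and each $j$, toss a fair coin to decide which of $W_{tj}$ and $H_{jt}$ is replaced by zero. The NMF is unique with probability $1-O(r^{-6})$.

With probability tending to one, every row and column of $Z$ has between $r/3$ and $2r/3$ ones, and no row dominates another. In that case $R$ has exactly $r+1$ zeros. Neither factor has an anchor, and neither has enough zeros to be sufficiently scattered.

## 8. Discussion

Rigidity and strong rigidity can be tested in randomized polynomial time by computing the rank of (3) and (4) at a random point. By contrast, testing whether a factor is sufficiently scattered is NP-hard [5].

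The uniqueness statements in Theorems 4(b) and 6 use only $r+1$ rows of $W$ and $r+1$ columns of $H$. By Lemma 1(c), all other rows and columns may be arbitrary nonnegative vectors.

The results have three limitations. First, the parameter count needs the selected $w_t$ and $h_t$ to have complementary supports. For sparser vectors we have only Theorem 1 and Corollary 1(c). Second, Theorem 4(a) concerns generic uniqueness within a pattern. It does not say that every matrix with a unique NMF has $r+1$ zeros, and positive examples exist [1, Example 3]. Third, Theorem 6 is asymptotic, and we have not estimated $C_0$.

## 9. Conclusion

We have extended the uniqueness theorem of [1] in three ways:

(i) one deterministic criterion contains it, contains the theorem of [5], and covers further pairs without anchors;

(ii) for generic factors that have only the zeros required by $N$ zeros of the data in distinct rows and columns, the threshold for uniqueness is exactly $N=r+1$ when $r\ge3$, and almost every pattern attains it as $r$ grows;

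(iii) under these conditions, the estimation error is at most linear in small noise.

An exact description of the patterns that give generic uniqueness remains open. They lie between the strongly rigid and the rigid patterns.

## Appendix

### Proof of Lemma 4

By Lemmas 2(b) and 1(c), take $n=m=r+1$. Let $\varphi$ span the left null space of $W$, with $\varphi_1=1$. As $W$ is bidiagonal, $\varphi$ has no zero entry.

Let $(W',H')$ be a normalized NMF, and let column $x_c$ of $W'$ have support $\mathcal C_c$. The vector $\varphi$ also spans the left null space of $W'$. So its entries lie in $\mathbb Q(W')$, and $|\mathcal C_c|\ge2$.

Let $\psi^t$ be $\varphi$ with the entries $t,\dots,r+1$ replaced by zero. It is orthogonal to all columns of $W$ except column $t-1$, and $H_{t-1,t}=0$ for $t\geq 2$. Hence

$$0=(\psi^t)^TRe_t=\sum_c\left((\psi^t)^Tx_c\right)H'_{ct}.$$

By Lemma 3(a), $H'_{ct}\ne0$ exactly when $t\notin\mathcal C_c$, and these entries are algebraically independent over $\mathbb Q(W')$. So $(\psi^t)^Tx_c=0$ whenever $t\notin\mathcal C_c$.

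*Each $\mathcal C_c$ is an interval.* Over $\mathbb Q(\varphi)$, the normalization and the equation $\varphi^Tx_c=0$ leave at most $|\mathcal C_c|-2$ free entries in $x_c$. If some $\mathcal C_c$ had a gap at $t$, then $(\psi^t)^Tx_c=0$ would be a further independent equation. Since $\operatorname{trdeg}\mathbb Q(\varphi)\le r$, we would get

$$\operatorname{trdeg}\mathbb Q(W')\le r+\sum_c(|\mathcal C_c|-2)-1<\sum_c(|\mathcal C_c|-1),$$

contrary to Lemma 3(a).

*No interval contains another.* Suppose that $\mathcal C_c\subseteq\mathcal C_d$ with $c\ne d$. Then the support of row $d$ of $H'$ lies in that of row $c$. Add $\varepsilon x_c$ to $x_d$, and subtract $\varepsilon$ times row $d$ from row $c$. For small $\varepsilon>0$ this gives infinitely many inequivalent NMFs, contrary to Lemma 3(c).

The intervals therefore have distinct left ends in $\{1,\dots,r\}$ and distinct right ends in $\{2,\dots,r+1\}$, in the same order. After renumbering, $\mathcal C_c=\{c,c+1\}$. Now $\varphi^Tx_c=0$ makes $x_c$ a multiple of column $c$ of $W$. □

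### Proof of Lemma 5

Suppose that the rows and columns of $Z$ could be matched along ones so that matched lines had equal sums. Then $H$ could be taken to be a permutation matrix, and (3) and (4) would split into one square system for each column of $D$. We find a matching in which the sums balance within small groups, and we then correct the imbalance inside each group.

Let $r$ be large, and put

$$\mu=2\sqrt{r\ln r},\qquad k=\lceil\ln^2r\rceil,\qquad g=\lfloor(\ln r)^{2/3}\rfloor .$$

The *level* of a row or column is its sum, written $\rho_t$ for row $t$ and $\kappa_j$ for column $j$. A level is *central* if it is within $\sqrt r$ of $r/2$. With probability $1-O(r^{-7})$, the following hold for an absolute constant $\gamma>0$.

**(P1)** All row and column sums are within $\mu$ of $r/2$. At each level, the numbers of rows and of columns differ by at most $r^{0.26}$. At each central level, both numbers are at least $\gamma\sqrt r$.

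**(P2)** On any $q\le g$ rows, each word in $\{0,1\}^q$ appears in at least $0.9\cdot2^{-q}r$ columns. The same holds with rows and columns exchanged.

**(P3)** Every $k\times k$ submatrix contains a zero and a one.

**(P4)** Given two lists of $k$ positions, with all $2k$ positions in distinct rows and columns, there are $(t,j)$ in the first and $(t',j')$ in the second with $Z_{tj'}=Z_{t'j}=1$.

Indeed, Hoeffding's inequality bounds the failure probability of the first claim in (P1) by $4r^{-7}$. The numbers of rows and of columns at a given level are binomial with a common mean. This mean is $O(\sqrt r)$, and it is of order $\sqrt r$ at central levels. By Bernstein's inequality, the rest of (P1) fails with probability $\exp(-\Omega(r^{0.02}))$. Union bounds give the failure probabilities

$$2g(2r)^g\exp(-\Omega(2^{-g}r)),\qquad 2r^{2k}2^{-k^2},\qquad r^{4k}(3/4)^{k^2}$$

for (P2), (P3) and (P4). We show that these four properties imply rigidity.

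**Step 1: an almost balanced matching.** An *edge* is a position $(t,j)$ with $Z_{tj}=1$, and its *excess* is $\kappa_j-\rho_t$. Take a maximal matching of edges of excess zero, and call its edges *original*.

At each level, the unmatched rows and columns span a zero submatrix. By (P3) and (P1), there are at most $k+r^{0.26}$ of each. So at most $r^{0.77}$ rows are unmatched in total, and each central level has at least $\gamma\sqrt r/2$ original edges.

Let row $t$ and column $j$ be unmatched. By (P2), the current matching contains $k$ edges $(t_1,j_1)$ with $Z_{tj_1}=1$, and $k$ other edges $(t_2,j_2)$ with $Z_{t_2j}=1$. By (P3), we can pick one of each with $Z_{t_1j_2}=1$. Replace these two edges by $(t,j_1)$, $(t_1,j_2)$ and $(t_2,j)$.

Repeating this gives a perfect matching with $L\le3r^{0.77}$ edges of nonzero excess. Their excesses have absolute value at most $2\mu$ and sum to zero.

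**Step 2: small groups of total excess zero.** Order these $L$ edges so that the partial sums $\sigma_0=0,\sigma_1,\dots,\sigma_L=0$ of their excesses satisfy $|\sigma_\nu|\le2\mu$. To do so, follow each nonzero partial sum by an excess of the opposite sign. Write each $\sigma_\nu$ as a sum of $O(\sqrt{\ln r})$ nonzero integers of absolute value at most $\sqrt r$, using the empty sum for zero.

For each summand $p$, choose two remaining original edges $(t,j)$ and $(t',j')$, at central levels $\ell$ and $\ell+p$, with $Z_{tj'}=Z_{t'j}=1$. Replace them by $(t,j')$ and $(t',j)$, whose excesses are $p$ and $-p$.

This choice is always possible. Steps 1 and 2 use at most $r^{0.78}$ original edges, so only $O(r^{0.28})$ central levels are ever left with fewer than $k$ of them. There are at least $\sqrt r-1$ values of $\ell$ for which $\ell$ and $\ell+p$ are central. For one of these values both levels still have $k$ original edges, and (P4) applies.

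The $\nu$th group consists of the $\nu$th of the $L$ edges, the edges of excess $-p$ made for the summands of $\sigma_\nu$, and the edges of excess $p$ made for the summands of $\sigma_{\nu-1}$. Its total excess is zero, and its size is $O(\sqrt{\ln r})\le g-2$. The groups partition the edges of nonzero excess.

**Step 3: the choice of $H$.** Reorder the rows so that the matching is the diagonal, and identify the edge $(j,j)$ with the index $j$. Put $\delta_j=\kappa_j-\rho_j$. Let $\mathcal Q^+$ and $\mathcal Q^-$ be the indices of positive and negative excess in a group. Add to the group two distinct indices $u,v$, not yet in any group, such that

$$Z_{\alpha u}=1\quad(\alpha\in\mathcal Q^+),\qquad Z_{uv}=1,\qquad Z_{v\beta}=1\quad(\beta\in\mathcal Q^-).$$

By (P2), there are $r^{1-o(1)}$ candidates for $u$ satisfying the first condition, and as many for $v$ satisfying the third. At most $r^{0.79}$ indices are ever placed in groups, so (P3) supplies unused $u\ne v$ with $Z_{uv}=1$. After doing this for every group, let each remaining index form a group by itself.

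With a parameter $\varepsilon$, define in each nonsingleton group

$$h_\alpha=e_\alpha+\varepsilon e_u\quad(\alpha\in\mathcal Q^+),\qquad h_u=e_u+\varepsilon e_v,\qquad h_v=e_v+\varepsilon\sum_{\beta\in\mathcal Q^-}e_\beta .$$

Put $h_j=e_j$ for all other $j$. This $H$ has the zeros required by $Z$.

Subtracting the diagonal of $D$, we may add the equations $D_{jj}=0$ to (3) and (4). The system now splits into one system for each group $\mathcal Q$, whose unknowns are the columns of $D$ indexed by $\mathcal Q$.

Full column rank of such a system is the nonvanishing of some minor, which is a polynomial in $\varepsilon$ and the free entries of $W$. A product of nonzero polynomials is nonzero. So it suffices to find, separately for each group, values of $W$ and $\varepsilon$ for which its system has only the zero solution.

**Step 4: removing the imbalance.** Fix a group $\mathcal Q$. Make a list of $\Delta\le2\mu g$ pairs $(\alpha,\beta)\in\mathcal Q^+\times\mathcal Q^-$ in which each $\alpha$ occurs $\delta_\alpha$ times and each $\beta$ occurs $-\delta_\beta$ times. For a singleton group the list is empty.

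For each listed pair, choose a row $s\notin\mathcal Q$ and a column $i\notin\mathcal Q$ of $Z$ such that:

- among the columns in $\mathcal Q$, row $s$ has a one only at $\alpha$;
- among the rows in $\mathcal Q$, column $i$ has a one only at $\beta$;
- $Z_{si}=0$.

By (P2) there are $r^{1-o(1)}$ candidates for each of $s$ and $i$, while $\Delta\le r^{1/2+o(1)}$. So (P3) allows these choices with all $s$ distinct and all $i$ distinct. Let $\mathcal S$ and $\mathcal I$ be the sets of chosen rows and columns, and put $w_s=e_i$ for each choice.

Let $\varepsilon\ne0$, and consider one such choice. Equation (3) gives $D_{i\alpha}=0$, and (4) applies to row $i$ of $D$ for every $t\in\mathcal Q\setminus\{\beta\}$. Taking $t=\alpha$ gives $D_{iu}=0$, and then $t=u$ gives $D_{iv}=0$. Each $t\in\mathcal Q^+\cup\mathcal Q^-$ other than $\alpha,\beta$ gives $D_{it}=0$. Finally, $t=v$ gives $D_{i\beta}=0$. Thus $D$ vanishes on $\mathcal I\times\mathcal Q$.

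**Step 5: the remaining square systems.** Delete the unknowns in $\mathcal I\times\mathcal Q$. It suffices to choose the rows of $W$ outside $\mathcal S$ so that the reduced system has full column rank at $\varepsilon=0$, since it then has full column rank for small $\varepsilon\ne0$.

At $\varepsilon=0$, equation (4) and $D_{jj}=0$ confine column $j\in\mathcal Q$ of $D$ to the positions

$$\mathcal X_j=\{i\notin\mathcal I\cup\{j\}:Z_{ji}=1\}.$$

Equation (3) makes this column orthogonal to $w_s$ for every $s$ in

$$\mathcal Y_j=\{s\notin\mathcal S\cup\{j\}:Z_{sj}=1\}.$$

By the choices in Step 4,

$$|\mathcal X_j|=\rho_j-1-\max(-\delta_j,0)=\kappa_j-1-\max(\delta_j,0)=|\mathcal Y_j| .$$

Consider the square submatrix of $Z$ on $\mathcal Y_j\times\mathcal X_j$. By (P2) with $q=2$, each of its rows and columns has at least $0.9r/4-\Delta-1\ge k$ zeros.

Suppose that its zeros contained no perfect matching. The Frobenius–König theorem would then give an $x\times y$ block of ones with $x+y=|\mathcal X_j|+1$. The bound on the zeros gives $x,y\le|\mathcal X_j|-k$, and hence $x,y>k$. This contradicts (P3).

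The determinant of $W$ on $\mathcal Y_j\times\mathcal X_j$ is therefore a nonzero polynomial in the free entries of the rows outside $\mathcal S$. Choose these entries so that the determinant is nonzero for every $j\in\mathcal Q$. The reduced system then has full column rank, and $Z$ is rigid. □

## References

[1] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen, and S. H. Jensen, "Theorems on positive data: on the uniqueness of NMF," *Computational Intelligence and Neuroscience*, Article ID 764206, 2008.

[2] D. D. Lee and H. S. Seung, "Learning the parts of objects by non-negative matrix factorization," *Nature*, vol. 401, pp. 788–791, 1999.

[3] D. Donoho and V. Stodden, "When does non-negative matrix factorization give a correct decomposition into parts?" in *Advances in Neural Information Processing Systems 16*, pp. 1141–1148, 2004.

[4] N. Gillis, "Sparse and unique nonnegative matrix factorization through data preprocessing," *Journal of Machine Learning Research*, vol. 13, pp. 3349–3386, 2012.

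[5] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition," *IEEE Transactions on Signal Processing*, vol. 62, pp. 211–224, 2014.

[6] N. Gillis, *Nonnegative Matrix Factorization*, SIAM, Philadelphia, 2020.

[7] X. Fu, K. Huang, and N. D. Sidiropoulos, "On identifiability of nonnegative matrix factorization," *IEEE Signal Processing Letters*, vol. 25, pp. 328–332, 2018.

[8] N. Gillis and R. Rajkó, "Partial identifiability for nonnegative matrix factorization," *SIAM Journal on Matrix Analysis and Applications*, vol. 44, pp. 27–52, 2023.

[9] H. Wang and M. Yuan, "Identifiability of nonnegative tensor decompositions via positive scattering," arXiv:2609.11606, 2026.

[10] R. Krone and K. Kubjas, "Uniqueness of nonnegative matrix factorizations by rigidity theory," *SIAM Journal on Matrix Analysis and Applications*, vol. 42, pp. 134–164, 2021; arXiv:1902.02868.

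[11] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase," *Applied and Computational Harmonic Analysis*, vol. 20, pp. 345–356, 2006.

[12] L. Asimow and B. Roth, "The rigidity of graphs," *Transactions of the American Mathematical Society*, vol. 245, pp. 279–289, 1978.

[13] S. Tanigawa, "Sufficient conditions for the global rigidity of graphs," *Journal of Combinatorial Theory, Series B*, vol. 113, pp. 123–140, 2015.

[14] A. Casarotti and M. Mella, "From non-defectivity to identifiability," *Journal of the European Mathematical Society*, vol. 25, pp. 913–931, 2023.
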